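\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\zh}{\hat{0}}
\newcommand{\oh}{\hat{1}}
\newcommand{\Tc}{T_{\mathrm{CFTP}}}

\begin{document}

\begin{center}
{\Large\bf How much can the initial state speed up the FMMR perfect sampling algorithm?\\[2pt]
The case of attractive spin systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\sl ABSTRACT}\end{center}

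\begin{small}
Dobrow and Fill showed that a good initial state can reduce the running time of the FMMR algorithm for the move-to-front chain from exponential to linear. They left open whether such gains occur in real applications. We consider the principal application, the random-scan Gibbs sampler for an attractive spin system with its standard transition rule. For every such system on $n$ sites and every initial state~$z$, we prove that the mean running time of FMMR is at least the integrated autocovariance of any $[0,1]$-valued observable, up to a factor polynomial in $n$ and $\ln(1/\pi(z))$. In particular, for the Ising model on a box of side $L$ in $\mathbf Z^d$, $d\ge2$, at any temperature below critical, the mean running time from the best initial state is at least $e^{cL^{d-1}}$. The theorem holds for all reversible chains with a monotone rule that moves between comparable states and never moves two ordered states toward each other at once. Without the last condition, exponential speedup does occur, for the Curie--Weiss model. We also prove two lower bounds that apply even when long runs are aborted and restarted.

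\medskip\noindent
{\em AMS subject classifications.\/} Primary 60J10, 68U20; secondary 60K35, 65C05, 82C20.

\medskip\noindent
\end{small}

\section{Introduction and summary}\label{S:intro}

A perfect sampling algorithm uses the transitions of a Markov chain~$K$ to produce an observation whose law is exactly the stationary distribution~$\pi$. The two best known are coupling from the past (CFTP), due to Propp and Wilson~\cite{PW}, and the rejection algorithm of Fill~\cite{Fill}, as extended by Fill, Machida, Murdoch, and Rosenthal~\cite{FMMR} (FMMR). Both stop once the trajectories from all states, driven by a common transition rule, have coalesced. FMMR has two distinctive features. It is interruptible, meaning that its output is independent of its running time. It also lets the user choose an initial state~$z$.

Dobrow and Fill~\cite{DF} exploited the second feature. The running time $T_z$ of FMMR started at~$z$ has the law of the running time $\Tc$ of CFTP conditioned on the output being~$z$. The best choice of $z$ is therefore never worse than CFTP. For the move-to-front (MTF) chain on $n$ records with geometric weights, they found that the best choice takes about $n$ steps while CFTP takes exponentially many. They regarded this example as artificial and left open whether the idea helps in real applications.

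The natural place to look is the Gibbs sampler for an attractive spin system, the setting for which both algorithms were designed. There is reason for hope, because the speed of this chain depends on where it starts. For the Ising model, special initial states gain a constant factor at high temperature~\cite{LSfast}. At low temperature the worst-case mixing time is exponential, yet suitable initializations avoid the bottleneck \cite{LLP,GSin,GSly}. In the Curie--Weiss model, the magnetization started at zero falls into either phase with equal probability and is soon close to equilibrium, even in separation.

To our knowledge, FMMR has been analyzed for these chains only from the two extreme states, where its running time is governed by separation~\cite{Fill}; see \cite[Remark~2.5]{DF}. From other states, separation gives only a lower bound, and at the promising states that bound is small. The difficulty is that one must study coalescence conditionally on an event that is typically exponentially rare and is not monotone.

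Our main result, Theorem~\ref{T:main}, is a lower bound valid for all initial states. For a stationary copy $(X_t)$ of the chain, write
\begin{equation}\label{sigma}
\Sigma(f):=\sum_{t\ge0}\Cov\bigl(f(X_0),f(X_t)\bigr).
\end{equation}
The asymptotic variance of the ergodic averages of $f$ is $2\Sigma(f)-\Var_\pi f$, so $\Sigma(f)$ measures the cost of ordinary Markov chain Monte Carlo. For any attractive system on $n$ sites, any state~$z$, and any increasing $f$ with values in $[0,1]$, we show that
$$
\EE T_z\ \ge\ \frac{\Sigma(f)}{160\,n^2\,[1+\ln(1/\pi(z))]}.
$$
For arbitrary $[0,1]$-valued $f$ the same holds with $n^4$ in place of~$n^2$. Thus no initial state removes the effect on the mean running time of a bottleneck between two sets of substantial probability. This covers the Ising model throughout its low-temperature phase (Corollary~\ref{C:ising}). The second part of the theorem compares the two algorithms directly. If the chain converges rapidly from $z$ in the uniform sense, then FMMR from $z$ has polynomial mean running time only when CFTP does.

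The proof uses one property of the transition rule beyond monotonicity and moves between comparable states: a lower state never moves up at the same step as a higher state moves down. This property is decisive. For the Curie--Weiss magnetization chain with the usual rule, FMMR is exponentially slow from every state. For the same chain with another monotone rule, it takes $O(n^2)$ steps from the balanced state, while CFTP remains exponentially slow (Theorem~\ref{T:cw}).

Our answer has two limitations. First, $\Sigma(f)$ can miss a slow region of very small probability, so we do not prove that FMMR and CFTP are always polynomially equivalent. Second, Theorem~\ref{T:main} concerns the mean of~$T_z$, and the user of an interruptible algorithm may abort long runs. We give two bounds that allow for this. One is polynomial and holds for every binary spin system and every scan order (Theorem~\ref{T:var}). The other is exponential and holds for the low-temperature Ising model on expanders (Theorem~\ref{T:exp}).

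Section~\ref{S:ps} recalls the algorithms and defines our class of rules. The main theorem is proved in Section~\ref{S:main} and applied in Section~\ref{S:ex}. Section~\ref{S:window} treats aborted runs.

\section{Perfect sampling}\label{S:ps}

Let $K$ be an irreducible chain on a finite set $\Xc$ with at least two states. We write it as $X_s=\phi(X_{s-1},U_s)$, where $\phi$ is the transition rule and the $U_s$ are i.i.d. Let $\phi_t:\Xc\to\Xc$ be the random map obtained by composing $t$ steps. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$.

\subsection{CFTP and FMMR}

CFTP extends a time window into the past until the composed map is constant, and returns the constant. FMMR runs the time-reversed chain from $X_0=z$ and draws the $U_s$ from their conditional law given this trajectory. It stops at the first $t$ for which the map composed over $(-t,0]$ is constant, and returns~$X_{-t}$. In both cases the running time is the final length of the window. We need only the formula
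\begin{equation}\label{basic}
p_t(z):=P(T_z\le t)=\frac{P(\phi_t\equiv z)}{\pi(z)};
\end{equation}
see \cite[Remark~6.9(c)]{FMMR} and the proof of \cite[Theorem~2.3]{DF}. It implies that $\EE\Tc=\sum_z\pi(z)\,\EE T_z$.

\subsection{Pinch-free rules}

Suppose that $\Xc$ is partially ordered, with least element $\zh$ and greatest element~$\oh$. The rule is {\em monotone\/} if $x\le y$ implies $\phi(x,u)\le\phi(y,u)$. Coalescence then occurs whenever the trajectory from $\oh$ reaches~$\zh$. Hence $K$ is aperiodic and all the running times have finite means.

Let $M(x)$ be the greatest number of steps in a strictly increasing sequence from $\zh$ to~$x$, and call $\ell:=M(\oh)$ the {\em height\/} of~$\Xc$. Note that $M(y)\ge M(x)+1$ whenever $x<y$.

\begin{definition}\label{D:pinch}
A monotone rule is {\em pinch-free\/} if
\begin{itemize}
\item[(i)] $\phi(x,u)$ is always comparable with $x$; and
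\item[(ii)] there are no $x<y$ and $u$ with $\phi(x,u)>x$ and $\phi(y,u)<y$.
\end{itemize}
\end{definition}

Our main example is as follows. Let $\Xc\subseteq\{0,1\}^V$ with $|V|=n$, ordered coordinatewise, so that $\ell\le n$. Write $|x|$ for the number of ones in~$x$. Let $\lambda_v(x)\in[-\infty,\infty]$ be the log-odds under $\pi$ that site $v$ has spin~$1$, given the other spins of~$x$. The {\em standard rule\/} for the Gibbs sampler picks a uniformly random site~$v$ and an independent variable $\xi$ with the logistic density $\rho(\xi)=e^\xi/(1+e^\xi)^2$. It then sets
\begin{equation}\label{gibbs}
x_v:=\mathbf 1\{\xi<\lambda_v(x)\}.
\end{equation}
(This is the usual comparison of a uniform variable with the conditional probability, on the log-odds scale.) The chain is reversible. The system is {\em attractive\/} if each $\lambda_v$ is increasing, and the rule is then monotone. It is also pinch-free: if $x<y$, and $x$ moved up while $y$ moved down, the new states would be out of order at~$v$.

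Ferromagnetic Ising models with arbitrary fields, random-cluster models with $q\ge1$, and hard-core models on bipartite graphs (with the spins on one side reversed) are all of this form. The usual monotone rules for tilings and height functions are also pinch-free, since each step proposes a move in one direction only.

\subsection{Continuous time}

It will be convenient to make the updates at the points of a Poisson process $(N_t)$ of rate~$1$. Let $\Phi_t$ be the map composed over $[0,t]$, and let $P_t=e^{t(K-I)}$. For a fixed state~$z$, define
$$
\tau:=\EE T_z,\qquad H:=\ln\frac1{\pi(z)},
$$
$$
h_t(x):=\frac{P(\Phi_t(x)=z)}{\pi(z)},\qquad
a_t:=\frac{P(\Phi_t\equiv z)}{\pi(z)},\qquad
b_t(x):=h_t(x)-a_t\ge0.
$$
By~\eqref{basic}, $a_t=P(T_z\le N_t)$ with $T_z$ and $N_t$ independent. Hence $a_t$ is nondecreasing and $\int_0^\infty(1-a_t)\,dt=\tau$. In particular,
\begin{equation}\label{half}
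a_{2\tau}\ge1/2.
\end{equation}
We also set
\begin{equation}\label{B}
B(x):=\int_0^\infty b_t(x)\,dt=\tau+\sum_{t\ge0}\Bigl(\frac{K^t(x,z)}{\pi(z)}-1\Bigr),
\end{equation}
so that $B\ge0$ and $\EE_\pi B=\tau$. When $K$ is reversible, $h_t$ is the density of $P_t(z,\cdot)$ with respect to~$\pi$.

\section{A lower bound for every initial state}\label{S:main}

To measure uniform convergence from~$z$, put
$$
d_z(t):=\max_x\frac{K^t(z,x)}{\pi(x)}-1,\qquad u_z:=\sum_{t\ge0}\min\{1,d_z(t)\}.
$$

\begin{theorem}\label{T:main}
Let $K$ be reversible, with a monotone pinch-free rule on a state space of height~$\ell$. Let $z$ be any state, and let $H=\ln(1/\pi(z))$.

{\rm(a)} For every increasing $f:\Xc\to[0,1]$,
$$
\Sigma(f)\le160\,\ell^2(1+H)\,\EE T_z.
$$
For arbitrary $f:\Xc\to[0,1]$, the same holds with $\ell^4$ in place of~$\ell^2$.

{\rm(b)} We have
$$
\EE\Tc\le160\,\ell^3(1+H)\,(\EE T_z+u_z).
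$$
\end{theorem}

Here is the idea. A slowly relaxing observable determines an upward flow through the state space. If the chain from $z$ equilibrates this observable quickly, then $h_s$ must vary along the flow (Lemma~\ref{L:flow}). For a pinch-free rule, such variation forces $h_s$ to behave differently on two coupled trajectories (Lemma~\ref{L:pair}). But if FMMR rarely fails, then one trajectory ends at $z$ essentially only when all of them do, so $h_s$ behaves almost identically on the two (Lemma~\ref{L:entropy}).

We assume the hypotheses of the theorem until its proof is complete. Let $\kappa$ be an increasing function with $\EE_\pi\kappa=0$, and let
$$
\psi:=\sum_{t\ge0}K^t\kappa=\int_0^\infty P_r\kappa\,dr
$$
be the mean-zero solution of $(I-K)\psi=\kappa$. Since the rule is monotone, $\psi$ is increasing. Hence
$$
J(x,y):=\pi(x)K(x,y)[\psi(y)-\psi(x)]\ge0\qquad\mbox{for }x<y.
$$
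By reversibility and Definition~\ref{D:pinch}(i), every function $g$ satisfies
\begin{equation}\label{parts}
\langle\kappa,g\rangle=\sum_{x<y}J(x,y)[g(y)-g(x)].
\end{equation}
Say that a measure $\nu$ on $\{(x,y):x\le y\}$, of total mass at most~$1$, {\em represents\/} $\kappa$ if
\begin{equation}\label{rep}
\langle\kappa,g\rangle=\sum_{x,y}\nu(x,y)[g(y)-g(x)]\qquad\mbox{for all }g.
\end{equation}
In the next three lemmas such a $\nu$ is given, and we write
$$
\nu[g]:=\sum_{x,y}\nu(x,y)[g(x)+g(y)].
$$
Finally, let $F(c,c'):=(c-c')^2/(c+c')$, with $F(0,0):=0$. For $h\ge0$, set
$$
W(h):=\sum_{x<y}J(x,y)[h(x)+h(y)],\qquad
G(h):=\sum_{x<y}J(x,y)F(h(x),h(y)).
$$

\begin{lemma}\label{L:flow}
For every $h\ge0$ we have $W(h)\le\ell^2G(h)+2\ell\,\nu[h]$.
\end{lemma}

\begin{proof}
Take $g=(M-\ell/2)h$. For $x<y$,
\begin{align*}
g(y)-g(x)&=[M(y)-M(x)]\frac{h(x)+h(y)}2+\frac{M(x)+M(y)-\ell}2[h(y)-h(x)]\\
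&\ge\tfrac12[h(x)+h(y)]-\tfrac\ell2|h(y)-h(x)|\\
&\ge\tfrac14[h(x)+h(y)]-\tfrac{\ell^2}4F(h(x),h(y)),
\end{align*}
where the last step is the arithmetic--geometric mean inequality. So \eqref{parts} gives $\langle\kappa,g\rangle\ge[W(h)-\ell^2G(h)]/4$. On the other hand, \eqref{rep} gives $\langle\kappa,g\rangle\le(\ell/2)\nu[h]$.
\end{proof}

Let $\Phi'_r:=\phi(\Phi_r(\cdot),U)$ be the map $\Phi_r$ followed by one extra, independent update. For $0\le r<t$, define the random variable
$$
F_{r,t}(x):=F\bigl(h_{t-r}(\Phi_r(x)),\,h_{t-r}(\Phi'_r(x))\bigr).
$$
The next lemma is the only place where Definition~\ref{D:pinch}(ii) is used.

\begin{lemma}\label{L:pair}
For every $s>0$,
$$
G(h_s)\le\int_0^\infty\sum_{x,y}\nu(x,y)\,\EE\bigl|F_{r,r+s}(y)-F_{r,r+s}(x)\bigr|\,dr.
$$
\end{lemma}

\begin{proof}
Let $\sigma_x$ equal $1$, $0$, or $-1$ according as $\phi(x,U)$ is below, equal to, or above~$x$. Put
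$$
F_x:=F\bigl(h_s(x),h_s(\phi(x,U))\bigr),\qquad g(x):=\EE[\sigma_xF_x].
$$
Since $F$ is symmetric and $K$ is reversible, $G(h_s)=\langle\psi,g\rangle$. By reversibility and~\eqref{rep},
\begin{equation}\label{Gpair}
G(h_s)=\int_0^\infty\langle\kappa,P_rg\rangle\,dr
=\int_0^\infty\sum_{x,y}\nu(x,y)\,\EE\bigl[g(\Phi_r(y))-g(\Phi_r(x))\bigr]\,dr.
\end{equation}
We claim that, whenever $x\le y$,
$$
\sigma_yF_y-\sigma_xF_x\le|F_y-F_x|.
$$
This is clear if $\sigma_x=\sigma_y$. It holds if one of the signs is zero, since the corresponding $F$ then vanishes. If $(\sigma_x,\sigma_y)=(1,-1)$, the left side is nonpositive. The remaining case, $(\sigma_x,\sigma_y)=(-1,1)$, is excluded by Definition~\ref{D:pinch}(ii). Apply the claim to the pair $\Phi_r(x)\le\Phi_r(y)$ in~\eqref{Gpair}.
\end{proof}

\begin{lemma}\label{L:entropy}
There are random variables $F^*_{r,t}$, not depending on~$x$, such that for every state~$x$,
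$$
\int_0^\infty\!\!\int_0^t\EE\bigl|F_{r,t}(x)-F^*_{r,t}\bigr|\,dr\,dt\le(16H+2)B(x)+32\tau.
$$
\end{lemma}

\begin{proof}
Let $\eta(c):=-c\ln c$ and $\Lambda(c,c'):=c'\ln(c'/c)-c'+c$, with $\eta(0)=\Lambda(0,0)=0$. Fix $t>0$.

{\em Step 1: an entropy identity.\/} The process $(\Phi_r)$ is a Markov chain on the finite set of maps from $\Xc$ to itself. For a set $\Cc$ of maps, let $c(r,\omega)$ be $1/\pi(z)$ times the probability that this chain, started from $\omega$ at time~$r$, lies in $\Cc$ at time~$t$. Put $c_r:=c(r,\Phi_r)$ and $c'_r:=c(r,\Phi'_r)$, and write
$$
F_r(\Cc):=F(c_r,c'_r),\qquad\Lambda_r(\Cc):=\Lambda(c_r,c'_r).
$$
If $c_r=0$ for some $r<t$, then $\Cc$ is inaccessible from~$\Phi_r$, so $c'_r=0$ almost surely. Thus $\Lambda_r(\Cc)$ is well defined. The backward equation reads
$$
\partial_rc(r,\omega)=-\EE\bigl[c(r,\phi(\omega(\cdot),U))-c(r,\omega)\bigr].
$$
Therefore, for $r<t$,
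$$
\frac d{dr}\EE[c_r\ln c_r]
=\EE\bigl[c'_r\ln c'_r-c_r\ln c_r-(1+\ln c_r)(c'_r-c_r)\bigr]=\EE\Lambda_r(\Cc).
$$
The variable $c_t$ has mean $c_0$ and takes only the values $0$ and~$e^H$. Hence
\begin{equation}\label{ent}
\int_0^t\EE\Lambda_r(\Cc)\,dr=Hc_0+\eta(c_0).
\end{equation}

{\em Step 2: a pointwise comparison.\/} Both $F$ and $2\Lambda-F$ are homogeneous of degree one. As functions of~$w$, both $F(1,w)$ and $(2\Lambda-F)(1,w)$ vanish at $w=1$ together with their first derivatives. Their second derivatives are
$$
\frac8{(1+w)^3}\ge0\qquad\mbox{and}\qquad\frac2w-\frac8{(1+w)^3}\ge0.
$$
So $F$ and $2\Lambda-F$ are nonnegative and convex, and by homogeneity they are subadditive.

Let $\Ac$ consist of the single map $\omega\equiv z$, and let $\Bc$ be the set of all other maps with $\omega(x)=z$. Define $F^*_{r,t}:=F_r(\Ac)$, and note that $F_{r,t}(x)=F_r(\Ac\cup\Bc)$. The pair $(c_r,c'_r)$ is additive over disjoint sets. Subadditivity of $F$, and then of $2\Lambda-F$, gives
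\begin{align*}
F_r(\Ac\cup\Bc)-F_r(\Ac)&\le F_r(\Bc)\le2\Lambda_r(\Bc),\\
F_r(\Ac)-F_r(\Ac\cup\Bc)&\le2\bigl[\Lambda_r(\Ac)+\Lambda_r(\Bc)-\Lambda_r(\Ac\cup\Bc)\bigr].
\end{align*}
Both right sides are nonnegative, so their sum bounds $|F_{r,t}(x)-F^*_{r,t}|$.

The values of $c_0$ for $\Ac$ and $\Bc$ are $a:=a_t$ and $b:=b_t(x)$. Since $a+b\le e^H$, we have
$$
\eta(a)-\eta(a+b)=a\ln(1+b/a)+b\ln(a+b)\le(1+H)b.
$$
It now follows from \eqref{ent} that
\begin{align}
\int_0^t\EE|F_{r,t}(x)-F^*_{r,t}|\,dr
&\le2[Hb+\eta(b)]+2[\eta(a)+\eta(b)-\eta(a+b)]\nonumber\\
&\le(4H+2)b+4\eta(b).\label{fixedt}
\end{align}

{\em Step 3: integration over~$t$.\/} Since $\ln w\le\sqrt w$,
$$
\eta(b)=3Hb+b\ln(\pi(z)^3/b)\le3Hb+\pi(z)^{3/2}\sqrt b.
$$
By~\eqref{half}, disjoint intervals of length $2\tau$ independently produce constant maps, each with probability at least $\pi(z)/2$. Consequently
$$
\pi(z)b_t(x)\le P(\Phi_t\mbox{ is not constant})\le(1-\pi(z)/2)^{\lfloor t/(2\tau)\rfloor}.
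$$
Using $\sqrt{1-\pi(z)/2}\le1-\pi(z)/4$, we obtain $\int_0^\infty\sqrt{b_t(x)}\,dt\le8\tau\,\pi(z)^{-3/2}$. Hence $\int_0^\infty\eta(b_t(x))\,dt\le3HB(x)+8\tau$. Integrating \eqref{fixedt} over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Integrate Lemma~\ref{L:pair} over~$s$, substitute $t=r+s$, and apply the triangle inequality through~$F^*_{r,t}$. Lemma~\ref{L:entropy} gives
$$
\int_0^\infty G(h_s)\,ds\le(16H+2)\,\nu[B]+64\tau.
$$
Since $h_s\le1+b_s$, we also have $\int_0^{2\tau}\nu[h_s]\,ds\le4\tau+\nu[B]$. By Lemma~\ref{L:flow},
$$
\int_0^{2\tau}W(h_s)\,ds\le\ell^2\bigl\{(16H+4)\,\nu[B]+72\tau\bigr\}.
$$
Now
$$
W(h_s)=\sum_{x,x'}P_s(z,x)K(x,x')\,|\psi(x')-\psi(x)|.
$$
So the last integral is the expected total variation of $\psi$ along the continuous-time chain from $z$ up to time~$2\tau$. By~\eqref{half}, the law of that chain at time $2\tau$ is at least $\pi/2$ pointwise. Therefore
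\begin{equation}\label{master}
\EE_\pi|\psi-\psi(z)|\le\ell^2\bigl\{(32H+8)\,\nu[B]+144\tau\bigr\}.
\end{equation}
The two parts of the theorem come from two choices of $\kappa$ and~$\nu$.

(a) Let $f$ be increasing, and take $\kappa=f-\EE_\pi f$. By~\eqref{parts}, $\langle\kappa,g\rangle\ge0$ for all increasing~$g$; this is a case of Harris's inequality~\cite{Harris}. Thus the measure $f\pi$ stochastically dominates the measure $(\EE_\pi f)\pi$, which has the same mass. By Strassen's theorem~\cite{Strassen}, they are the upper and lower marginals of a measure $\nu$ on ordered pairs. This $\nu$ represents~$\kappa$. Both marginals are at most~$\pi$, so $\nu[B]\le2\tau$. Since $|\kappa|\le1$, \eqref{master} yields
$$
\Sigma(f)=\langle\kappa,\psi-\psi(z)\rangle\le\ell^2(64H+160)\,\tau.
$$

For general $f$, consider the symmetric bilinear form $\sum_t\Cov_\pi(f_1,K^tf_2)$ associated with~$\Sigma$. By the correlation inequality just noted, it is nonnegative when $f_1$ and $f_2$ are increasing. The functions $M+f$ and $M-f$ are increasing, so
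$$
\Sigma(f)\le\Sigma(M)=\ell^2\,\Sigma(M/\ell).
$$
Apply the bound already proved to $M/\ell$.

(b) By reversibility, $d_z(t)=\max_xK^t(x,z)/\pi(z)-1$, which is nonincreasing in~$t$. Let $s$ be the first time at which $d_z\le1$, so that $u_z=s+\sum_{t\ge s}d_z(t)$. Let $\nu$ be the law of $(\phi_s(\zh),\phi_s(\oh))$. It represents the increasing function
$$
\kappa=K^s\Bigl(\frac{\mathbf 1_{\{\oh\}}}{\pi(\oh)}-\frac{\mathbf 1_{\{\zh\}}}{\pi(\zh)}\Bigr).
$$
By~\eqref{B}, $\nu[B]=K^sB(\zh)+K^sB(\oh)\le2\tau+2(u_z-s)$. Moreover,
$$
\EE\Tc-s\le\sum_{t\ge s}P\bigl(\phi_t(\zh)\ne\phi_t(\oh)\bigr)
\le\sum_{t\ge s}\bigl[K^tM(\oh)-K^tM(\zh)\bigr]=\langle\psi,M\rangle.
$$
The right side equals $\langle\psi-\psi(z),M-\EE_\pi M\rangle$, which is at most $\ell\,\EE_\pi|\psi-\psi(z)|$. The result follows from~\eqref{master}.
\end{proof}

\begin{remark}
The conclusion of (a) fails exponentially for MTF with geometric weights. There $\ell$ and $H$ are $O(n^2)$, and the best initial state has $\EE T_z\sim n$ \cite[Theorem~4.3(e)]{DF}. Yet the relative order of the two lightest records takes exponential time to decorrelate.

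The three-state example in \cite[Section~2]{DF} shows that Definition~\ref{D:pinch}(ii) cannot be dropped. That chain is reversible, and its rule is monotone if the states are ordered as $1<0<2$. It has $\pi(0)=\epsilon$ and $T_0=1$, while $\Sigma(\mathbf 1_{\{2\}})$ is of order~$1/\epsilon$. The update that sends every state to $0$ violates~(ii).
\end{remark}

\section{Consequences for spin systems}\label{S:ex}

\subsection{General bottlenecks}

For $A\subset\Xc$, let $Q(A):=\sum_{x\in A,\,y\notin A}\pi(x)K(x,y)$. Let $\pi_*:=\min_x\pi(x)$.

\begin{corollary}\label{C:bottle}
Under the hypotheses of Theorem~\ref{T:main}, every nonempty proper up-set $A$ satisfies
$$
\min_z\EE T_z\ge\frac{\pi(A)^2\,\pi(A^c)^2}{160\,\ell^2\,[1+\ln(1/\pi_*)]\,Q(A)}.
$$
For any other nonempty proper subset, the same holds with $\ell^4$ in place of~$\ell^2$.
\end{corollary}

\begin{proof}
Take $f=\mathbf 1_A$, and let $\psi$ solve $(I-K)\psi=f-\pi(A)$. Apply the Cauchy--Schwarz inequality for the form $\langle\cdot,(I-K)\,\cdot\rangle$ to $\psi$ and~$f$. This gives $(\Var_\pi f)^2\le\Sigma(f)\,Q(A)$. Now use Theorem~\ref{T:main}(a).
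\end{proof}

\subsection{The Ising model}

The Ising model on a graph has $\pi(x)\propto\exp(-2\beta\,\mathrm{cut}(x))$, where $\mathrm{cut}(x)$ counts the edges whose endpoints have different spins. Consider a box of side $L$ in $\mathbf Z^d$ with free boundary, so that $n=L^d$. For $d\ge2$ and $\beta$ above the critical value $\beta_c(d)$, there are $\delta,c_1>0$ such that, for all large~$L$,
\begin{equation}\label{ld}
\pi\bigl(\bigl||x|-n/2\bigr|\le\delta n\bigr)\le e^{-c_1L^{d-1}}.
\end{equation}
See \cite{CGMS} for $d=2$, and \cite{Pisztora} together with \cite{Bodineau} for $d\ge3$.

\begin{corollary}\label{C:ising}
For $d\ge2$ and $\beta>\beta_c(d)$, there is $c>0$ such that, for all large~$L$, FMMR with the standard rule satisfies $\EE T_z\ge e^{cL^{d-1}}$ for every initial state~$z$.
\end{corollary}

\begin{proof}
Take $A=\{|x|>n/2\}$. By symmetry and~\eqref{ld}, $\pi(A)\to1/2$ and $Q(A)\le e^{-c_1L^{d-1}}$. Since $\ell=n$ and $\ln(1/\pi_*)=O(n)$, Corollary~\ref{C:bottle} applies.
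\end{proof}

This is a statement about the Gibbs sampler. The same distribution can be sampled perfectly in polynomial expected time through the random-cluster chain \cite{PW,GJ}.

\subsection{The Curie--Weiss model}

We now show that changing the rule alone can produce an exponential speedup. Let $n=2m$. In the Curie--Weiss model, $k:=|x|-m$ has distribution
$$
\pi(k)\propto\binom{2m}{m+k}e^{\beta k^2/m},\qquad -m\le k\le m.
$$
Under the Gibbs sampler with holding probability $1/2$, the variable $k$ is a reversible birth-and-death chain. It steps up with probability $q_k$ and down with probability $q_{-k}$, where
$$
q_k:=\frac{m-k}{4m}\cdot\frac1{1+e^{-\beta(2k+1)/m}}\le\frac12.
$$

Let $U$ be uniform on $[0,1]$. The {\em usual rule\/} steps up if $U<q_k$ and down if $U>1-q_{-k}$. It is monotone and pinch-free.

The {\em mirror rule\/} is a version of reflection coupling~\cite{LR}. From $k\ne0$, it steps away from $0$ if $U<q_{|k|}$ and toward $0$ if $U>1-q_{-|k|}$. From~$0$, it steps to $1$ if $U<q_0$ and to $-1$ if $q_0\le U<2q_0$. Since $2q_0\le1/2$, outward moves occur only for $U<1/2$ and inward moves only for $U>1/2$. So this rule is also monotone, but it is not pinch-free.

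\begin{theorem}\label{T:cw}
Fix $\beta>1$. There is $c>0$ such that the following hold for all large even~$n$.

{\rm(a)} For every transition rule, $\EE\Tc\ge e^{cn}$.

{\rm(b)} For every monotone pinch-free rule, $\min_z\EE T_z\ge e^{cn}$.

{\rm(c)} For the mirror rule, $\EE T_0\le(1+e^{2\beta})\,n^2$.
\end{theorem}

\begin{proof}
Let $A=\{k>0\}$. Stirling's formula shows that $\pi(0)$ is exponentially small when $\beta>1$. Hence so is $Q(A)\le\pi(0)$, and $\pi(A)\to1/2$. Part~(b) follows from Corollary~\ref{C:bottle}.

For (a), start two trajectories at independent stationary states. If the first starts in $A$ and the second does not, coalescence forces one of them to cross between $A$ and~$A^c$. Thus $P(\Tc\le t)\,\pi(A)\pi(A^c)\le tQ(A)$.

For (c), note that under the mirror rule $|k|$ is itself driven by a monotone rule on $\{0,\dots,m\}$. Denote its kernel by $\bar K$ and its stationary law by~$\bar\pi$. Then $\bar\pi(0)=\pi(0)$, and $\bar\pi(k)=2\pi(k)$ for $k\ge1$. All trajectories end at $0$ exactly when the trajectory of $|k|$ from $m$ does. So \eqref{basic} gives $p_t(0)=\bar K^t(m,0)/\bar\pi(0)$, and therefore $\EE T_0=-w(m)$, where
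$$
w(k):=\sum_{t\ge0}\Bigl(\frac{\bar K^t(k,0)}{\bar\pi(0)}-1\Bigr).
$$
The rest is a standard birth-and-death computation (compare~\cite{DiF}). The function $w$ has $\bar\pi$-mean zero and satisfies $(I-\bar K)w=\mathbf 1_{\{0\}}/\bar\pi(0)-1$. Summing this equation against $\bar\pi$ over $\{0,\dots,k\}$ gives
$$
\bar\pi(k+1)\,q_{-k-1}\,[w(k)-w(k+1)]=\bar\pi([k+1,m]).
$$
Hence
\begin{equation}\label{kemeny}
\EE T_0=\EE_{\bar\pi}w-w(m)=\sum_{k=0}^{m-1}\frac{\bar\pi([0,k])\,\bar\pi([k+1,m])}{\bar\pi(k+1)\,q_{-k-1}}.
\end{equation}
With $s=k+\frac12$, we have
$$
\ln\frac{\pi(k+1)}{\pi(k)}=\frac{2\beta s}m-\ln\frac{m+\frac12+s}{m+\frac12-s}.
$$
The right side is concave for $s\ge0$ and vanishes at $s=0$, so $\pi$ is unimodal on $\{0,\dots,m\}$. In each numerator of \eqref{kemeny}, one of the two factors is therefore at most $m\bar\pi(k+1)$. Also $q_{-k-1}\ge1/[4(1+e^{2\beta})]$. The sum is thus at most $4(1+e^{2\beta})m^2$.
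\end{proof}

Table~1 collects these results, with the MTF example of~\cite{DF} for comparison.

\begin{center}
\small Table 1.\ Mean running times.\\[4pt]
\normalsize
\begin{tabular}{||l|l|l||}\hline
Chain and rule & CFTP & FMMR (best initial state)\\ \hline
MTF, geometric weights \cite{DF} & $\ge e^{cn}$ & $\sim n$\\
Ising box, $\beta>\beta_c$, standard rule & $\ge e^{cL^{d-1}}$ & $\ge e^{cL^{d-1}}$\\
Curie--Weiss, $\beta>1$, usual rule & $\ge e^{cn}$ & $\ge e^{cn}$\\
Curie--Weiss, $\beta>1$, mirror rule & $\ge e^{cn}$ & $O(n^2)$\\ \hline
\end{tabular}
\end{center}

\begin{remark}
The last two rows concern the same kernel. Hence no argument based only on~$K$, such as a bound on separation, could prove Corollary~\ref{C:bottle}. Rapid mixing of the Curie--Weiss dynamics within one phase, which underlies (c), was established by Levin, Luczak, and Peres~\cite{LLP}.
\end{remark}

\section{Aborted runs}\label{S:window}

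A user who aborts FMMR after $t$ steps and restarts needs $1/p_t(z)$ attempts on average. To limit the speedup available to this user, we need upper bounds on~$p_t(z)$.

Our first bound requires neither attractiveness nor random scan. It parallels the classical lower bound on relaxation time by the variance of the magnetization (see, e.g.,~\cite{LScrit}). The device of perturbing in two opposite directions is familiar from Pfister's proof~\cite{Pfister} of the Mermin--Wagner theorem.

\begin{theorem}\label{T:var}
Let $\pi$ be any distribution with support $\Xc\subseteq\{0,1\}^V$. Consider a window of $t\ge1$ updates of the form~\eqref{gibbs}, at sites chosen in any way independent of the variables~$\xi$. From every initial state~$z$, the success probability of FMMR over this window satisfies
$$
p_t(z)\le\sqrt2\,\exp\Bigl(-\frac{\Var_\pi|x|}{2t}\Bigr).
$$
\end{theorem}

\begin{proof}
We may condition on the sequence of sites. Let $E\subseteq\mathbf R^t$ be the set of $(\xi_1,\dots,\xi_t)$ giving coalescence to~$z$. Let $\mu_\theta$ be the product measure on $\mathbf R^t$ with marginal density $\rho(\cdot+\theta)$. Under~$\mu_\theta$, rule \eqref{gibbs} is the Gibbs update for the distribution $\pi(x)e^{\theta|x|}/Z(\theta)$, where $Z(\theta):=\EE_\pi e^{\theta|x|}$. A stationary trajectory ends at $z$ on the event~$E$, so
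$$
\mu_\theta(E)\le\pi(z)e^{\theta|z|}/Z(\theta).
$$
Since $(\ln\rho)''=-2\rho\ge-1/2$, we have $\rho(\xi)\le e^{\theta^2/4}\sqrt{\rho(\xi+\theta)\rho(\xi-\theta)}$. The Cauchy--Schwarz inequality now gives
$$
p_t(z)=\frac{\mu_0(E)}{\pi(z)}\le e^{\theta^2t/4}\,\frac{\sqrt{\mu_\theta(E)\mu_{-\theta}(E)}}{\pi(z)}
\le\frac{e^{\theta^2t/4}}{\sqrt{Z(\theta)Z(-\theta)}}.
$$
Let $X,X'$ be independent with law~$\pi$, and let $\chi:=\Var_\pi|x|$. The function $w\mapsto\cosh\sqrt w$ is convex, so
$$
Z(\theta)Z(-\theta)=\EE\cosh\bigl(\theta(|X|-|X'|)\bigr)\ge\cosh\bigl(\theta\sqrt{2\chi}\bigr)\ge\tfrac12e^{\theta\sqrt{2\chi}}.
$$
Take $\theta=\sqrt{2\chi}/t$.
\end{proof}

In the setting of Corollary~\ref{C:ising}, \eqref{ld} shows that the variance is of order~$n^2$. A fixed chance of success therefore requires a window of at least this order. On expanders, the window must be exponentially long.

\begin{theorem}\label{T:exp}
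Consider the Ising model with $\beta\ge50$ on a $d$-regular graph with $n$ vertices, where $d\ge1$. Suppose that all adjacency eigenvalues other than the largest are at most $d/4$ in absolute value. Then, for the standard rule, every initial state~$z$, and every $t\ge1$,
$$
p_t(z)\le17\,t\,e^{-n/1920}.
$$
\end{theorem}

The eigenvalue condition holds with high probability for random $d$-regular graphs with fixed $d\ge64$~\cite{Friedman}. We have not optimized the constants.

\begin{proof}
We may assume $n>16$. The eigenvalue condition gives $\mathrm{cut}(x)\ge\frac34d\,|x|(n-|x|)/n$. This is at least $n/50$ when $n/32\le|x|\le31n/32$, so such states have total probability at most $2^ne^{-2n}\le1/2$. Hence the down-set $\{|x|<n/32\}$ and the up-set $\{|x|>31n/32\}$ each have probability at least~$1/4$. By Harris's inequality and Strassen's theorem, there is a pair $X_0\le Y_0$ whose laws are $\pi$ conditioned on these two sets. Both laws are at most~$4\pi$.

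Work in continuous time, with $X_s=\Phi_s(X_0)$ and $Y_s=\Phi_s(Y_0)$. Let $I_s$ be the number of sites at which they agree. Then $I_0<n/16$.

Suppose that the agreement set $S$ has size $\alpha n$, with $1/16\le\alpha\le1/8$. Let $e(v)$ be the number of neighbors of $v$ in~$S$. The eigenvalue condition gives $\sum_v(e(v)-\alpha d)^2\le\alpha nd^2/16$. So at most $\frac49\alpha n$ sites have $e(v)\ge d/2$. At every other site, $\lambda_v(X_s)\le-2\beta$ and $\lambda_v(Y_s)\ge2\beta$, and an update produces agreement with probability at most $2e^{-2\beta}$. The drift of $I$ is therefore at most
\begin{equation}\label{drift}
\tfrac49\alpha+2e^{-2\beta}-\alpha\le-\tfrac1{30}.
\end{equation}

An update that moves both trajectories leaves $I$ unchanged. So $I_s-I_0$ is the integrated drift plus $A_s+A'_s$. Here $A$ is the compensated sum of the jumps of $I$ at which only $Y$ moves, and $A'$ is the corresponding sum for~$X$.

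If $\Phi_t\equiv z$, then $I_t=n$. There are then update times $s<s'\le t$ with $I_s<n/16+1$ and $I_{s'}>n/8$, such that $I$ stays in $[n/16,n/8]$ during $[s,s')$. By~\eqref{drift}, either
\begin{equation}\label{dev}
A_{s'}-A_s\ge\frac{n-16}{32}+\frac{s'-s}{60},
\end{equation}
or the same inequality holds for~$A'$.

Now condition only on the event $X_t=z$. This multiplies the rate at time $s$ of an update taking $X$ from $x$ to $x'$ by $h_{t-s}(x')/h_{t-s}(x)$. In particular, the updates that do not move $X$ keep their original rates. Thus $A$ is still a compensated sum of jumps $\pm1$ of total rate at most~$1$. Since $e^{\pm\theta}-1\mp\theta\le\theta^2$ for $\theta=1/60$, the process $\exp(A_s/60-s/3600)$ is a supermartingale under the conditional law. Apply the maximal inequality starting from each update time. This gives
$$
P\bigl(X_t=z,\ \mbox{\eqref{dev} holds for some such }s,s'\bigr)\le e^{-(n-16)/1920}\,\EE[N_t;\,X_t=z].
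$$
The law of $X_t$ given $N_t$ is at most $4\pi$, so the last expectation is at most $4t\pi(z)$.

The same bound holds for $A'$, on conditioning instead on $Y_t=z$. Since $\Phi_t\equiv z$ implies both $X_t=z$ and $Y_t=z$, we conclude that $a_t\le8te^{-(n-16)/1920}$. Finally, for integer~$t$ we have $a_t\ge p_t(z)P(N_t\ge t)\ge p_t(z)/2$.
\end{proof}

\begin{remark}
Two questions remain for general attractive systems with the standard rule. Can the term $u_z$ be removed from Theorem~\ref{T:main}(b)? And does Theorem~\ref{T:main}(a) hold, up to polynomial factors, with the median of $T_z$ in place of its mean? We cannot answer the second even for the low-temperature Ising model on a square.
\end{remark}

\end{document}
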